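# Sharp Limits on Sasaki Contraction near Fast Geodesics with Applications to Tracking Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the contraction region of a fully actuated mechanical system can be made. The reference is a geodesic run at high speed $\rho$, and distances are measured in the Sasaki metric. Suppose the geodesic is closed and its Jacobi operator is not identically zero. For a given rate and a sufficiently large overshoot $K$, the largest radius attainable by smooth time-varying feedback has exact order either $K/\rho$ or $\sqrt{K/\rho}$ as $\rho\to\infty$. An explicit curvature condition decides which. For a rigid body spinning about a principal axis, the second order occurs exactly when the body is planar and the axis lies in its plane. On round spheres, the curvature-compensated controller of Wu, Yi and Rantzer attains the optimal order in $\rho$, but on some other surfaces it does not. On round spheres, local exponential stability can also be achieved with constants independent of $\rho$, so its equivalence with local contraction is not uniform in the speed.

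## I. Introduction

Contraction asks that neighbouring motions of a system approach one another exponentially [2], [3]. For a mechanical system the state lies in the tangent bundle of the configuration manifold, where the kinetic energy induces the Sasaki metric.

Wu, Yi and Rantzer [1] showed that local exponential stability (LES) of a bounded trajectory is equivalent to contraction near it. They also gave a PD tracking controller with a curvature compensation term, related to the observer in [4]. For a geodesic reference, the linearized closed loop then depends on neither the curvature nor the speed. Their analysis does not estimate the region of contraction. It is natural to ask whether better compensation can make this region independent of the speed as well.

Earlier designs do not answer this question. The geometric controllers in [5], [6] give convergence to the reference, which does not control the distance between two perturbed motions. The contraction analyses in [7], [8] use metrics chosen for the problem at hand. Recently, Kvalheim [9] showed that a fully actuated system on a compact manifold can asymptotically reproduce any first-order dynamics; the obstructions found there concern underactuated systems. We know of no earlier speed-dependent limit on the contraction region that applies to every feedback.

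Parallel transport around a loop of size $r$ changes a velocity of size $\rho$ by about $\rho r^2$. This exceeds the length of the loop once $r\gg1/\rho$. That observation does not settle the question, since contraction on much larger regions is sometimes possible. The obstruction appears when a closed loop of initial conditions is followed along the flow. Our contributions are as follows.

- We prove two limits valid for every smooth feedback along a bounded geodesic. The contraction radius is $O(K/\rho)$ unless the geodesic is *balanced* (Definition 2). It is $O(\sqrt{K/\rho})$ if the geodesic is recurrent and its Jacobi operator is not identically zero.
- For sufficiently large $K$, we construct feedback attaining order $K/\rho$ along every bounded geodesic, and order $\sqrt{K/\rho}$ along every closed balanced one.
- We apply these results to the controller of [1], to the rigid body, and to the relation between LES and contraction.

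Several ideas behind the proofs are classical. Brackets of horizontal vector fields are given by curvature [10]. Dilations of nilpotent groups, and the rigidity of maps that respect a horizontal distribution, come from sub-Riemannian geometry [11]. Our second feedback uses a change of variables from averaging theory [12].

*Notation.* $M$ is a smooth Riemannian manifold of dimension $n\ge2$, with Levi-Civita connection $\nabla$ and parallel transport $P_p^q$ along the short geodesic. We use $R(U,V)=[\nabla_U,\nabla_V]-\nabla_{[U,V]}$, which is opposite in sign to [1]. A prime denotes differentiation in a variation parameter $s$. A curve $z=(q,v)$ in $TM$ has Sasaki speed $|z'|=(|q'|^2+|Dv/ds|^2)^{1/2}$. The corresponding distance and balls are $d_S$ and $B_r$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the manifold, the geodesic and any prescribed rate or gains. They never depend on $\rho$ or $K$.

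## II. The Contraction Radius on Riemannian Manifolds

### A. Definitions

Consider the fully actuated system

$$\nabla_{\dot q}\dot q=-\operatorname{grad}V(q)+u. \tag{1}$$

The input can cancel the potential, so we take $V=0$. The following assumption holds throughout.

**Assumption 1.** $M$ is complete and $\gamma$ is a unit-speed geodesic. Either $\gamma([0,\infty))$ is bounded or $M$ is homogeneous.

The reference is $X(t)=(q_*(t),\dot q_*(t))$, where $q_*(t)=\gamma(\rho t)$ and $\rho\ge1$. A *feedback* is any smooth law $u(t,q,\dot q)$ for which $X$ is a solution. It may depend on $\gamma$ and $\rho$, and its gains are unrestricted. Its flow is denoted by $\phi$.

**Definition 1.** The *contraction radius* $r_*(\rho,K,\lambda)$ is the supremum of those $r$ for which some feedback satisfies

$$d_S\big(\phi(t;t_0,z_1),\phi(t;t_0,z_2)\big)\le Ke^{-\lambda(t-t_0)}d_S(z_1,z_2) \tag{2}$$

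for all $t\ge t_0\ge0$ and $z_1,z_2\in B_r(X(t_0))$.

As in [1], these balls need not form an invariant set.

Use a parallel orthonormal frame to identify each $T_{\gamma(\tau)}M$ with $\mathbb R^n$, so that the tangent of $\gamma$ is the first basis vector $e$. Write $R_\tau$ for the curvature in this frame, and put

$$L_\tau(\xi\wedge\zeta)=R_\tau(\xi,\zeta)e,\qquad \Omega_\tau(x)=R_\tau(e,x),\qquad J_\tau\xi=L_\tau(\xi\wedge e). \tag{3}$$

Thus $L_\tau:\Lambda^2\mathbb R^n\to\mathbb R^n$ describes the infinitesimal holonomy of the reference direction. The symmetric matrix $J_\tau$ is the Jacobi operator. We write $S_\tau=\int_0^\tau L_\sigma\,d\sigma$ and use the Frobenius norm for these maps.

**Definition 2.** The geodesic is *balanced* if

- (B1) $\ker L_\sigma\subset\ker L_\tau$ whenever $0\le\sigma\le\tau$, and
- (B2) $m:=\lim_{T\to\infty}\sup_{\sigma\ge0}|S_{\sigma+T}-S_\sigma|/T$ is zero.

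The limit exists by subadditivity.

**Remark 1.** Since $\operatorname{tr}J_\tau=\operatorname{Ric}(e,e)$, a geodesic along which this Ricci curvature is bounded away from zero is not balanced. On a locally symmetric space $L_\tau$ is constant, so $\gamma$ is balanced only if $L=0$. On a surface, a closed geodesic is balanced only if the Gauss curvature vanishes identically along it.

### B. Coordinates along the reference

Put $\tau=\rho t$. In Fermi coordinates about $\gamma$, write

$$q=\tau e+x,\qquad \dot q=\rho(e+y).$$

Every motion satisfies $\partial_\tau x=y$, whatever the input. By Assumption 1, $x$ is a chart on a ball of fixed radius, and the metric and each of its derivatives are bounded there uniformly in $\tau\ge0$.

Let $\Gamma_\tau(x;v)$ be the matrix of Christoffel symbols contracted with $v$. The Appendix records the identities

$$\langle\Omega_\tau(p)\xi,\zeta\rangle=\langle L_\tau(\xi\wedge\zeta),p\rangle,\qquad \tfrac12(\Omega_\tau(x)x)'-\Omega_\tau(x)x'=\tfrac12L_\tau(x\wedge x'), \tag{4}$$

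and the expansion

$$\Gamma_\tau(x;e+y)=-\Omega_\tau(x)+\Theta_\tau(x)+O(|x|^3+|x||y|). \tag{5}$$

Here $\Theta_\tau$ is a homogeneous quadratic polynomial satisfying

$$\Theta_\tau(x+\delta e)=\Theta_\tau(x)-\delta\,\partial_\tau\Omega_\tau(x). \tag{6}$$

For a variation of the state, $D\dot q/ds=\rho w$, where

$$w=y'+\Gamma_\tau(x;e+y)x',\qquad |z'|\asymp|x'|+\rho|w|. \tag{7}$$

Integrating (7) along a short curve from $X(t)$ and using Gronwall's inequality gives, for small $r$,

$$z\in B_r(X(t))\quad\Longrightarrow\quad |x|\le Cr,\quad |y|\le C(r^2+r/\rho). \tag{8}$$

### C. Loops of initial conditions

For a closed piecewise smooth curve $\alpha:[0,1]\to\mathbb R^n$ based at $0$, define

$$\mathcal A(\alpha)=\tfrac12\oint\alpha\wedge d\alpha,\qquad \mathcal C(L,\alpha)=\oint Y\wedge d\alpha,\qquad Y(s)=\int_0^s\Omega(\alpha)\,d\alpha .$$

Here $\Omega$ is determined by $L$ through the first identity in (4), so $\mathcal C$ is linear in $L$. The second identity gives $\oint\Omega(\alpha)d\alpha=-L\mathcal A(\alpha)$. Finally, set

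$$H_\tau(\alpha)=L_\tau\big(\mathcal A(\alpha)+\mathcal C(S_\tau,\alpha)\big)+\oint\Theta_\tau(\alpha)\,d\alpha. \tag{9}$$

This quantity does not involve the feedback. The next lemma shows that contraction forces it to remain small.

**Lemma 1.** There are $C,\ell_0>0$ with the following property. Let $\varepsilon=K/\rho\le\ell\le\ell_0$, $\rho\ell^3\le1$ and $r_*(\rho,K,0)>C\ell$. If $\alpha$ has length at most $11\ell$ and $\rho|H_0(\alpha)|\le\ell$, then

$$|H_\tau(\alpha)|\le C\big(\varepsilon\ell+(1+\tau)^2\ell^4\big),\qquad 0\le\tau\le1/\ell. \tag{10}$$

The same constants work if the origin of $\tau$ is moved to any $\sigma\ge0$.

*Proof.* Transport the initial reference velocity in parallel around $\alpha$, that is, solve $w=0$ in (7). Then $y=O(\ell^2)$ along the loop. By (5), its final value is $-H_0(\alpha)+O(\ell^4)$.

Return to $y=0$ along a straight segment in the fibre. By hypothesis this segment has Sasaki length $O(\ell)$. We obtain a closed curve $z:[0,1]\to TM$ based at $X(0)$, which we parametrize so that $|z'|\le C\ell$. Its projection is $\alpha$ followed by a constant piece, and we still call it $\alpha$.

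Choose a feedback satisfying (2) on a ball containing this curve in its interior. Let $q(\tau,s)$ be the motion starting at $z(s)$. Differentiating (2) gives $|D\dot q/ds|\le CK\ell$, and hence $|w|\le C\varepsilon\ell$.

The connection is torsion free, so $Dq'/d\tau=w$. As $\varepsilon\tau\le1$, it follows that $|q'|\le C\ell$. Since $q(\tau,0)=\gamma(\tau)$, the loop stays in the chart and $|x|+|x'|\le C\ell$. Both $x$ and $y$ vanish at $s=0$ and $s=1$.

Gronwall's inequality in (7) now gives $|y|+|y'|\le C\ell^2$. Using (5) and $\partial_\tau x=y$, we obtain

$$y'=\Omega_\tau(x)x'-\Theta_\tau(x)x'+O(\ell^4+\varepsilon\ell), \tag{11}$$

$$|x-\alpha|+|x'-\alpha'|\le C\tau\ell^2. \tag{12}$$

In particular,

$$y(\tau,s)=\int_0^s\Omega_\tau(\alpha)\,d\alpha+O\big((1+\tau)\ell^3+\varepsilon\ell\big).$$

Integration by parts then gives the rate of change of the area:

$$\partial_\tau\mathcal A(x)=\oint y\wedge dx=\mathcal C(L_\tau,\alpha)+O\big((1+\tau)\ell^4+\varepsilon\ell^2\big).$$

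Since $\tau\ell\le1$,

$$\mathcal A(x)=\mathcal A(\alpha)+\mathcal C(S_\tau,\alpha)+O\big((1+\tau)^2\ell^4+\varepsilon\ell\big).$$

On the other hand, integrating (11) around the loop and using (12) gives

$$0=L_\tau\mathcal A(x)+\oint\Theta_\tau(\alpha)\,d\alpha+O\big((1+\tau)\ell^4+\varepsilon\ell\big).$$

The last two formulas prove (10). ∎

We will mainly use one family of loops. Let $\pi$ be the parallelogram $0\to\xi\to\xi+\zeta\to\zeta\to0$. The *dumbbell* $\alpha_{\xi,\zeta,p}$ follows $\pi$, goes straight to $p$, follows $p+\pi$ backwards, and returns straight to $0$. For unit vectors its length is $10$.

**Lemma 2.** The dumbbell $\alpha=\alpha_{\xi,\zeta,p}$ satisfies $\mathcal A(\alpha)=0$ and

$$\mathcal C(L,\alpha)=-L(\xi\wedge\zeta)\wedge p-\Omega(p)\xi\wedge\zeta-\xi\wedge\Omega(p)\zeta. \tag{13}$$

If $\zeta=p=e$, then also $\oint\Theta_\tau(\alpha)d\alpha=-(\partial_\tau J_\tau)\xi$.

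*Proof.* The two parallelograms have areas $\pm\xi\wedge\zeta$, so $\mathcal A(\alpha)=0$.

Let $Y_\pi$ be the function $Y$ on the first parallelogram. Its final value is $Y_1=-L(\xi\wedge\zeta)$. At the point $\theta p$ of the outgoing segment, $Y=Y_1+\frac12\theta^2\Omega(p)p$. At the point $p+\pi(s)$ of the second parallelogram,

$$Y=Y_\pi(s)+\tfrac12\Omega(p)p+\Omega(p)\pi(s).$$

On the returning segment, $Y=\frac12\theta^2\Omega(p)p$. The four contributions sum to $Y_1\wedge p-\oint\Omega(p)\pi\wedge d\pi$, which is (13).

In the last assertion the two segments cancel. By (6), the parallelograms leave $\oint\partial_\tau\Omega_\tau(\pi)d\pi=-(\partial_\tau L_\tau)(\xi\wedge e)$. ∎

### D. Limits that hold for every feedback

**Theorem 1.** If $\gamma$ is not balanced, there is $C$ such that, for every $K\ge1$ and $\lambda\ge0$,

$$r_*(\rho,K,\lambda)\le CK/\rho\qquad\text{for all sufficiently large }\rho.$$

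*Proof.* It suffices to take $\lambda=0$. Put $\ell=\Lambda\varepsilon$, where $\Lambda\ge4$ will be chosen independently of $K$. Suppose that $r_*>C\ell$, with $C$ from Lemma 1, along a sequence $\rho\to\infty$. Since $\rho\ell^2\to0$, the lemma applies to loops of length at most $11\ell$ with $H_0=O(\ell^3)$.

*Case 1: (B1) fails.* After moving the origin, there are $\beta$ and $\tau_1>0$ with $L_0\beta=0$ and $L_{\tau_1}\beta\ne0$. Rescaling $\beta$ and concatenating parallelograms gives a loop $\alpha$ of length at most $11$ with $\mathcal A(\alpha)=\beta$. Then

$$H_0(\ell\alpha)=O(\ell^3),\qquad H_{\tau_1}(\ell\alpha)=\ell^2L_{\tau_1}\beta+O(\ell^3).$$

Inequality (10) gives $|L_{\tau_1}\beta|\le C/\Lambda+O(\ell)$. This is false for large $\Lambda$.

*Case 2: $m>0$.* Put $T=1/(\ell\sqrt\Lambda)$, which tends to infinity. Choose an interval of length $3T$ on which the mean $\bar L$ of $L_\tau$ has norm $m+o(1)$. Move the origin so that this interval is $[0,3T]$.

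For $\tau\in[T,2T]$, let $L^-$ and $L^+$ be the means over $[0,\tau]$ and $[\tau,3T]$. Both have norm at most $m+o(1)$. With $\theta=\tau/(3T)\in[\frac13,\frac23]$,

$$|\bar L|^2=\theta|L^-|^2+(1-\theta)|L^+|^2-\theta(1-\theta)|L^--L^+|^2.$$

Hence $L^--L^+=o(1)$, and

$$S_\tau=\tau\bar L+o(T)\qquad\text{uniformly for }\tau\in[T,2T]. \tag{14}$$

The map $\bar L$ comes from an algebraic curvature tensor. By (13), Lemma 3 in the Appendix and compactness, there is a dumbbell $\alpha$ made of unit vectors such that $\beta=\mathcal C(\bar L,\alpha)$ satisfies $|\bar L\beta|\ge m_1$. Here $m_1>0$ depends only on $m$ and $n$.

Apply (10) to $\ell\alpha$ and divide by $\tau\ell^3$. By (14), uniformly for $\tau\in[T,2T]$,

$$|L_\tau\beta|\le C\Big(\frac{\varepsilon}{T\ell^2}+T\ell\Big)+o(1)=\frac{2C}{\sqrt\Lambda}+o(1).$$

By (14) again, the mean of $L_\tau$ over $[T,2T]$ is $\bar L+o(1)$. Averaging gives $m_1\le2C/\sqrt\Lambda+o(1)$, which is false for large $\Lambda$. ∎

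The next limit also covers balanced geodesics. Call $\gamma$ *recurrent* if $\dot\gamma(\tau_k)\to\dot\gamma(0)$ in $TM$ for some $\tau_k\to\infty$. Closed geodesics are recurrent.

**Theorem 2.** If $\gamma$ is recurrent and $J\not\equiv0$ on $[0,\infty)$, there is $C$ such that, for every $K\ge1$ and $\lambda\ge0$,

$$r_*(\rho,K,\lambda)\le C\sqrt{K/\rho}\qquad\text{for all sufficiently large }\rho.$$

*Proof.* By Theorem 1 we may assume (B1), so $\ker J_\tau$ is nondecreasing. Recurrence and lower semicontinuity of rank show that it is constant. On its orthogonal complement $E\ne\{0\}$, each $J_\tau$ is invertible. Define on $E$

$$U_\tau=J_\tau^{-1}\partial_\tau J_\tau,\qquad \Sigma_\tau=\int_0^\tau J_\sigma\,d\sigma.$$

We claim that $U_\tau+\Sigma_\tau$ is not constant. Otherwise $\partial_\tau U=-J$ and $\partial_\tau J=JU$, so

$$\partial_\tau\Big(-\operatorname{tr}(JU)-\tfrac13\operatorname{tr}U^3\Big)=\operatorname{tr}J^2>0.$$

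The expression in parentheses is determined by the unit tangent vector of $\gamma$. It is continuous on the set of unit vectors whose Jacobi operator has the given rank. Its values at $\tau_k$ therefore tend to its value at $0$, contradicting strict increase.

Choose $\tau_1>0$ and a unit vector $\xi\in E$ with $(U_0-U_{\tau_1}-\Sigma_{\tau_1})\xi\ne0$. In the dumbbell $\alpha_{\xi,e,e}$, replace $\xi$ by $\xi-\ell U_0\xi$ in the second parallelogram only. Scale the result by $\ell$ and call it $\alpha$.

Then $\mathcal A(\alpha)=\ell^3U_0\xi\wedge e$. For fixed $\tau$, the replacement changes the cubic terms in (9) by $O(\ell^4)$. Since $\Omega(e)=0$, Lemma 2 gives

$$H_\tau(\alpha)=\ell^3J_\tau(U_0-\Sigma_\tau-U_\tau)\xi+O(\ell^4).$$

Thus $H_0(\alpha)=O(\ell^4)$, while $|H_{\tau_1}(\alpha)|\ge c\ell^3$ for small $\ell$.

Take $\ell=\Lambda\sqrt\varepsilon$, so that $\rho\ell^3\to0$. If $r_*>C\ell$ for arbitrarily large $\rho$, Lemma 1 gives $c\le C/\Lambda^2+O(\ell)$. This is false for large $\Lambda$. ∎

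**Remark 2.** These proofs use only the bound on $D\dot q/ds$ contained in (2). Exponential decay plays no role. Theorems 1 and 2 also hold for metrics uniformly equivalent to the Sasaki metric, such as the constant-weight metrics of Vang and Tron [13]. They do not exclude contraction in a metric whose comparison with the Sasaki metric deteriorates with $\rho$.

### E. Feedback attaining the limits

**Theorem 3.** Let $\lambda>0$. Take $j=1$ in general, or $j=2$ if $\gamma$ is closed and balanced. There are $C_1,r_1>0$ such that, for each sufficiently large $\rho$, one feedback satisfies (2) with

$$K=C_1(1+\rho r^j)\qquad\text{for every }r\in[1/\rho,r_1].$$

In particular, $r_*(\rho,K,\lambda)\ge c(K/\rho)^{1/j}$ for every $K\ge2C_1$ and all sufficiently large $\rho$.

*Proof.* Put $h=\lambda/\rho$. We first treat $j=2$.

*Step 1: consequences of balance.* Let $T_0$ be the period of $\gamma$. Its holonomy induces an orthogonal map $\mathcal O$ on tensors, with $L_{\tau+T_0}=\mathcal OL_\tau$. The singular values of $L_\tau$ are therefore periodic. By (B1), $\ker L_\tau$ is constant. Let $Z$ be its orthogonal complement and $\Pi$ the projection onto $Z$. Then $L_\tau|_Z$ is uniformly injective.

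By (B2), $S_{T_0}$ has no component fixed by $\mathcal O$. Thus $S_{T_0}=(I-\mathcal O)\tilde L$ for some $\tilde L$, and $S_{kT_0}=(I-\mathcal O^k)\tilde L$. It follows that $S_\tau$ is bounded. By (4), so are the coefficients of the quadratic map

$$Q_\tau(a)=\tfrac12\int_0^\tau\Omega_\sigma(a)a\,d\sigma.$$

Let the columns of $N_\tau$ be an orthonormal frame of $(\operatorname{ran}L_\tau)^\perp$, parallel for the connection induced on this subbundle. Then $\partial_\tau N_\tau$ is bounded and takes values in $\operatorname{ran}L_\tau$. Consequently

$$G_\tau(b,\nu)=L_\tau b+(N_\tau-\partial_\tau N_\tau)\nu$$

is an isomorphism from $Z\times\mathbb R^{n-\dim Z}$ to $\mathbb R^n$. It and its inverse are uniformly bounded.

*Step 2: the feedback.* On $\mathbb R^n\times Z\times\mathbb R^{n-\dim Z}$, consider

$$\partial_\tau a=-ha,\qquad \partial_\tau b=-2hb,\qquad \partial_\tau\nu=-\nu. \tag{15}$$

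Define

$$\begin{aligned}x&=a+S_\tau b+Q_\tau(a)-N_\tau\nu,\\ y&=G_\tau(b,\nu)+\tfrac12\Omega_\tau(a)a-h\big(a+2S_\tau b+2Q_\tau(a)\big).\end{aligned} \tag{16}$$

Then $\partial_\tau x=y$ along (15).

For $h=0$, the derivative of $(a,b,\nu)\mapsto(x,y)$ at the origin is block triangular and uniformly invertible. Its second derivatives are bounded. For small $h$, the map is therefore a diffeomorphism between neighbourhoods of the origin, with sizes and Lipschitz constants independent of $\tau$ and $h$.

It carries (15) to a system $\partial_\tau x=y$, $\partial_\tau y=f(\tau,x,y)$. This system is realized by

$$u=\rho^2\big(f+\Gamma_\tau(x;e+y)(e+y)\big),$$

which we extend to $TM$ by a cutoff.

Take an initial state in $B_{3r}(X(t_0))$, with $1/\rho\le r\le r_1$. By (8), $|x|\le Cr$ and $|y|\le Cr^2$. The inverse map gives $|a|+|b|+|\nu|\le Cr$. The second line of (16) improves this to $|b|+|\nu|\le Cr^2$. These bounds persist under (15). For small $r_1$, the cutoff is never reached, and at all later times

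$$|a|\le Cr,\qquad |x-a|+|y|\le Cr^2.$$

*Step 3: variations.* Put

$$\omega=\big(b'+\tfrac12\Pi(a\wedge a'),\ \nu'\big).$$

Both $b'$ and $a\wedge a'$ decay at exactly the rate $2h$. Hence, for $\rho\ge\lambda$, each of $|a'|$ and $|\omega|$ is at most $e^{-\lambda(t-t_0)}$ times its initial value.

Differentiate (16), and use $|b'|\le|\omega|+Cr|a'|$. By (5), $\Gamma_\tau(x;e+y)=-\Omega_\tau(a)+O(r^2)$. By (4), the terms $\frac12(\Omega_\tau(a)a)'-\Omega_\tau(a)a'$ in $w$ combine to $\frac12L_\tau\Pi(a\wedge a')$. We obtain

$$\begin{aligned}x'&=a'+O(r|a'|+|\omega|),\\ w&=G_\tau\omega+O\big((\rho^{-1}+r^j)|a'|+r|\omega|\big).\end{aligned} \tag{17}$$

For an initial variation of unit Sasaki norm, (7) and (17) give

$$|a'|\le C,\qquad |\omega|\le C(\rho^{-1}+r^j),$$

provided $r_1$ is small. Applying (17) again at time $t$ gives

$$|z'(t)|\le C_1(1+\rho r^j)e^{-\lambda(t-t_0)}.$$

Nearly minimizing curves between points of $B_r(X(t_0))$ lie in $B_{3r}(X(t_0))$. Integration along these curves proves (2).

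*Step 4: the case $j=1$.* Omit $b$, take $\nu\in\mathbb R^n$, and replace (16) by $x=a-\nu$, $y=\nu-ha$. The closed loop is

$$\ddot x+(\rho+\lambda)\dot x+\rho\lambda x=0.$$

The size bounds of Step 2 still hold. Since $\Gamma_\tau(x;e+y)=O(r)$, (17) holds with $j=1$, $\omega=\nu'$ and $G_\tau=I$. Step 3 then applies unchanged.

For the last assertion, choose $r$ so that $\rho r^j=K/(2C_1)$. ∎

Theorems 1–3 give the following dichotomy.

**Corollary 1.** Let $\gamma$ be closed, $J\not\equiv0$ and $\lambda>0$. For every sufficiently large $K$, and all $\rho$ above a threshold depending on $K$,

$$r_*(\rho,K,\lambda)\asymp\begin{cases}\sqrt{K/\rho}&\text{if $\gamma$ is balanced},\\ K/\rho&\text{otherwise.}\end{cases}$$

**Corollary 2.** A compact manifold admits $K,\lambda,r>0$ with $r_*(\rho,K,\lambda)\ge r$ for all geodesics and all speeds if and only if it is flat.

*Proof.* On a flat manifold the Fermi charts are isometric, and a fixed PD law suffices. Otherwise, the unit vectors with nonzero Jacobi operator form a nonempty open set. By the Poincaré recurrence theorem, this set contains a recurrent vector. Theorem 2 applies to its geodesic. ∎

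## III. Application to Euler-Lagrangian Systems

### A. The curvature-compensated controller

Let $F=\frac12d(q,q_*)^2$. In our sign convention, the controller of [1, Eq. (25)] is

$$u=-k_2\nabla F-k_1(\dot q-P_{q_*}^q\dot q_*)+R(\nabla F,\dot q)\dot q. \tag{18}$$

**Proposition 1.** Fix $k_1,k_2>0$.

1. If $M$ is locally symmetric, (18) satisfies (2) with $r=c/\rho$ and with $K,\lambda>0$ independent of $\rho$. If $L\ne0$, no feedback with bounded overshoot improves this order.
2. There is a closed geodesic on a compact surface for which, at large speeds, (18) has a solution at constant positive distance $O(\rho^{-2})$ from $X$. Its contraction region then has radius $O(\rho^{-2})$, although order $1/\rho$ is attainable.

*Proof.* The Christoffel symbols vanish at $x=0$. Hence $\nabla F=x+O(|x|^3)$ and $P_{q_*}^q\dot q_*=\rho(e+O(|x|^2))$. Put

$$\mathcal B(x)=R(\nabla F,e)e-\Gamma_\tau(x;e)e.$$

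By (5), $\mathcal B(x)=O(|x|^2)$. The closed loop is

$$\ddot x+k_1\dot x+k_2x=\rho^2\mathcal B(x)+O\big(\rho|x|^2+\rho|x||\dot x|+|x||\dot x|^2\big), \tag{19}$$

with the corresponding bounds on first derivatives of the remainder.

On a locally symmetric space, the geodesic symmetry at $q_*$ is the isometry $x\mapsto-x$. Thus $\mathcal B$ is odd, and $\mathcal B(x)=O(|x|^3)$. On $|x|+|\dot x|\le c/\rho$, the right side of (19) has derivative $O(c)$. On the same set, the Sasaki norm is uniformly equivalent to $|x'|+|\dot x'|$. For small $c$, a quadratic Lyapunov function for the left side gives an invariant ellipsoid of size comparable to $1/\rho$, and exponential decay of variations within it. Together with (8), this proves (2). Optimality follows from Theorem 1 and Remark 1.

For the second assertion, take a torus with metric $\psi(x_2)^2dx_1^2+dx_2^2$, where $\psi$ is positive and periodic and

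$$\psi(x_2)=1+c_2x_2^2+c_3x_2^3+O(x_2^4),\qquad c_3\ne0.$$

The curve $x_2=0$ is a closed geodesic, and (19) is autonomous. Direct calculation gives

$$\mathcal B(x)=\psi\,(\partial_2\psi-x_2\partial_2^2\psi)\,e_2+O(|x|^3)=-3c_3x_2^2e_2+O(|x|^3).$$

With $x=\chi/\rho^2$, the equilibrium equation becomes $k_2\chi+3c_3\chi_2^2e_2=O(1/\rho)$, locally in $C^1$. The left side has the nondegenerate zero $(0,-k_2/(3c_3))$, which persists for large $\rho$. By rotational symmetry, the resulting solution stays at constant distance $O(\rho^{-2})$ from $X$. Theorem 3 supplies a feedback with radius of order $1/\rho$. ∎

### B. A spinning rigid body

Consider a fully actuated rigid body rotating about its centre of mass, with principal moments $I_1,I_2,I_3>0$. Its kinetic energy is a left-invariant metric on $SO(3)$. A steady spin about a principal axis is a closed geodesic, and $\rho$ is proportional to the spin rate.

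**Theorem 4.** Fix $\lambda>0$. For such a spin, every sufficiently large $K$, and all sufficiently large $\rho$,

$$r_*\asymp\begin{cases}\sqrt{K/\rho}&\text{if the body is planar and the axis lies in its plane},\\ K/\rho&\text{otherwise.}\end{cases}$$

*Proof.* Let $e_1,e_2,e_3$ be the orthonormal left-invariant frame along the principal axes, with the spin about the first. Define cyclically

$$\mu_1=\frac{I_2+I_3-I_1}{2\sqrt{I_1I_2I_3}}.$$

The numerator is twice the second moment of the first body coordinate. Thus $\mu_i\ge0$, with equality exactly when the body lies in the plane orthogonal to axis $i$. At most one $\mu_i$ vanishes.

The Koszul formula gives $\nabla_{e_1}e_2=\mu_1e_3$ and $\nabla_{e_1}e_3=-\mu_1e_2$. By Milnor [14, Theorem 4.3], the Ricci tensor is diagonal in this frame, with entries $2\mu_2\mu_3$, $2\mu_1\mu_3$ and $2\mu_1\mu_2$.

If $\mu_2\mu_3>0$, the spin is not balanced, by Remark 1.

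Otherwise, say $\mu_2=0$. In dimension three the Ricci tensor determines the curvature, and here

$$Je_2=\mu_1\mu_3e_2,\qquad Je_3=-\mu_1\mu_3e_3,\qquad L(e_2\wedge e_3)=0.$$

The kernel of $L$ is spanned by the parallel bivector $e_2\wedge e_3$, so (B1) holds. In a parallel frame, $J_\tau$ is a nonzero traceless symmetric $2\times2$ matrix conjugated by a rotation through $\mu_1\tau$. It is periodic with mean zero, so (B2) holds. Corollary 1 completes the proof. ∎

Thus a coin flipping about a diameter admits contraction on a region of radius $\rho^{-1/2}$. The same coin spinning about its normal admits only radius $\rho^{-1}$, up to constants.

### C. LES and contraction

LES compares each motion with $X$ alone. The next result shows that it need not suffer the loss found above. The proof uses a fast velocity loop around a desired vector field, an idea of Koditschek that is developed geometrically in [9].

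**Proposition 2.** Let $M$ have constant nonzero curvature. There are $c,C>0$ such that, for every $\rho\ge2$, some feedback satisfies

$$d_S(z(t),X(t))\le Ce^{-(t-t_0)}d_S(z(t_0),X(t_0))$$

whenever $t\ge t_0\ge0$ and $d_S(z(t_0),X(t_0))\le c$.

*Proof.* Put $W=P_{q_*}^q\dot q_*-\nabla F$ and $\sigma=|\dot q|-|W|$. Let $\eta$ be the component of $\dot q/|\dot q|$ orthogonal to $W$. The pair $(\sigma,\eta)$ gives smooth fibre coordinates where $\langle\dot q,W\rangle>0$. By full actuation we can impose

$$\dot\sigma=-\rho\sigma,\qquad (D\eta/dt)^{\perp W}=-\rho\eta$$

where $d(q,q_*)$, $|\sigma|$ and $|\eta|$ are below a fixed small constant. Extend this law by a cutoff. Then $|\sigma|$ and $|\eta|$ decay at rate $\rho$.

All estimates below are uniform in $t_0$, so take $t_0=0$. Let $\Delta$ be the initial Sasaki distance. Speed is $1$-Lipschitz for $d_S$, so $|\sigma(0)|\le2\Delta$. By (8), $|\eta(0)|\le C(\Delta^2+\Delta/\rho)$. Therefore $|\dot q-W|\le C\rho\Delta e^{-\rho t}$.

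The first variation formula gives

$$\dot F=\langle\nabla F,\dot q-P_{q_*}^q\dot q_*\rangle=-2F+\langle\nabla F,\dot q-W\rangle.$$

It follows that $d(q,q_*)\le C\Delta e^{-t}$. For small $c$, the cutoff is never reached.

It remains to bound the Sasaki distance. Passing from $X$ to $(q,W)$ costs at most $2d(q,q_*)$. Next rotate $W$ through the angle $\theta=\arcsin|\eta|$ to the direction of $\dot q$. Within the fibre this costs $O(\rho\theta)$. Alternatively, it can be done by parallel transport around a loop of length $O(\sqrt\theta)$ in a totally geodesic surface, since the curvature is a nonzero constant. Finally, changing the speed costs $|\sigma|$.

Considering $\Delta\le1/\rho$ and $\Delta>1/\rho$ separately gives

$$\min\{\rho\theta,\sqrt\theta\}\le C\Delta e^{-\rho t/2}.$$

Adding the three costs proves the claim. ∎

**Remark 3.** On a round sphere, these closed loops have LES radius, rate and overshoot independent of $\rho$. By Theorem 1, their contraction regions have radius $O(1/\rho)$ for every fixed overshoot. Hence the neighbourhood and overshoot in [1, Proposition 1] cannot both be controlled by the LES constants alone.

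## IV. Conclusion

Curvature compensation removes the speed from the linearized tracking dynamics. On a compact nonflat manifold, no smooth feedback can remove it from the Sasaki contraction radius along all geodesics. For closed geodesics with nonzero Jacobi operator, we have found the optimal order of this radius at high speed, in both the speed and the overshoot.

We have not obtained matching bounds for balanced geodesics that are not closed, or for balanced geodesics with $J\equiv0$. Non-geodesic references and the corresponding question for speed observers also remain open.

## V. Appendix

The Fermi chart sends $\sigma e+x^\perp$ to $\exp_{\gamma(\sigma)}x^\perp$, where $x^\perp\perp e$ is read in the parallel frame. All Christoffel symbols vanish on its axis. Write $\Gamma_i$ for the connection matrix in direction $\partial_i$. On the axis, the formula

$$R(\partial_i,\partial_1)=\partial_i\Gamma_1-\partial_1\Gamma_i+[\Gamma_i,\Gamma_1]$$

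reduces to $\partial_i\Gamma_1=R(\partial_i,\partial_1)$. Taylor's theorem gives (5). Comparing quadratic terms in $\Gamma_\tau(x+\delta e;e)=\Gamma_{\tau+\delta}(x;e)$ gives (6).

The first identity in (4) is the pair symmetry of curvature. The second follows from the Bianchi identity $R(e,x')x+R(x,e)x'=R(x,x')e$.

**Lemma 3.** Let $L$ and $\Omega$ be defined by (3) from an algebraic curvature tensor. If

$$L\big(L(\xi\wedge\zeta)\wedge p+\Omega(p)\xi\wedge\zeta+\xi\wedge\Omega(p)\zeta\big)=0$$

for all $\xi,\zeta,p$, then $L=0$.

*Proof.* Pair the hypothesis with a vector $v$. Using (4) and the skew symmetry of $\Omega(v)$ and $\Omega(p)$, we obtain

$$\Omega(\Omega(v)p)=[\Omega(v),\Omega(p)].$$

The right side is antisymmetric in $v,p$. Hence $\Omega(v)p+\Omega(p)v$ belongs to $\mathcal N=\{v:\Omega(v)=0\}$.

Put $T(v,p,\zeta)=\langle\Omega(v)p,\zeta\rangle$. This form is skew in its last two arguments, vanishes for $v\in\mathcal N$, and has zero cyclic sum by the Bianchi identity.

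For $\zeta\in\mathcal N^\perp$, it is also skew in $v,p$. In that case it vanishes if $v$ or $p$ belongs to $\mathcal N$. If all three arguments belong to $\mathcal N^\perp$, it is totally skew, and the cyclic identity makes it zero.

Thus $T$ vanishes whenever $\zeta\in\mathcal N^\perp$, and by skew symmetry whenever $p\in\mathcal N^\perp$. In the remaining case $p,\zeta\in\mathcal N$, the cyclic identity gives $T(v,p,\zeta)=0$. So $T=0$, and (4) gives $L=0$. ∎

## References

[1] D. Wu, B. Yi, and A. Rantzer, "Stability analysis of trajectories on manifolds with applications to observer and controller design," arXiv:2306.12256, 2023.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.

[3] J. W. Simpson-Porco and F. Bullo, "Contraction theory on Riemannian manifolds," *Systems & Control Letters*, vol. 65, pp. 74–80, 2014.

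[4] N. Aghannan and P. Rouchon, "An intrinsic observer for a class of Lagrangian systems," *IEEE Transactions on Automatic Control*, vol. 48, no. 6, pp. 936–945, 2003.

[5] F. Bullo and R. M. Murray, "Tracking for fully actuated mechanical systems: a geometric framework," *Automatica*, vol. 35, no. 1, pp. 17–34, 1999.

[6] J. Welde and V. Kumar, "Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds," arXiv:2403.04900, 2024.

[7] R. Reyes-Báez, A. van der Schaft, and B. Jayawardhana, "Tracking control of fully-actuated mechanical port-Hamiltonian systems using sliding manifolds and contraction," arXiv:1611.07302, 2016.

[8] C. Xu, S. Jafarpour, C. Zhao, Z. Shi, and J. Chen, "Geometric reachability for attitude control systems via contraction theory," arXiv:2502.20878, 2025.

[9] M. D. Kvalheim, "Stabilizability of first-order dynamics in second-order systems," arXiv:2604.10757, 2026.

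[10] P. Dombrowski, "On the geometry of the tangent bundle," *Journal für die reine und angewandte Mathematik*, vol. 210, pp. 73–88, 1962.

[11] P. Pansu, "Métriques de Carnot–Carathéodory et quasiisométries des espaces symétriques de rang un," *Annals of Mathematics*, vol. 129, pp. 1–60, 1989.

[12] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[13] B. Vang and R. Tron, "Non-natural metrics on the tangent bundle," arXiv:1809.06895, 2018.

[14] J. Milnor, "Curvatures of left invariant metrics on Lie groups," *Advances in Mathematics*, vol. 21, pp. 293–329, 1976.
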